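# The forgetting rate: An exact law for the memory and the gradients of invertible recurrent models

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible and Hamiltonian recurrent neural networks (RNNs) are meant to process very long sequences with little storage and with gradients that neither explode nor vanish. We determine exactly how far this is possible. To a stationary learning task and a target risk $D$ we attach a number $R(D)$, the *forgetting rate*. We prove that it equals three optimal costs: the storage per step of an exactly reversible computation, the total rate at which gradients vanish in an invertible RNN, and the total rate at which they explode in a Hamiltonian RNN. In particular, the best exponent of gradient growth for a Hamiltonian network with $m$ degrees of freedom is exactly $R(D)/m$. We compute the forgetting rate of optimal next-token prediction, of a latch, and of every linear filter of Gaussian noise. For filters it solves an extremal problem for bounded analytic functions, and damped linear recurrences are optimal among all invertible nonlinear RNNs.

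## 1 Introduction

Training an RNN on long sequences meets two obstacles. Backpropagation through time multiplies many Jacobians, and the product may grow or decay exponentially. This is the *exploding and vanishing gradient problem* (EVGP) (Bengio et al., 1994). The backward pass also needs the earlier hidden states, and storing them takes memory proportional to the length of the sequence.

Many architectures address one of these obstacles. Gates (Hochreiter & Schmidhuber, 1997) and unitary recurrences (Arjovsky et al., 2016) aim at the gradients. Reversible RNNs (MacKay et al., 2018) reconstruct the hidden states instead of storing them. UnICORNN (Rusch & Mishra, 2021) addresses both at once by discretizing a Hamiltonian system, whose steps are invertible and preserve volume.

The available guarantees concern particular architectures. They do not say what any network must pay in order to solve a given task. Thus, *one would like to know, for a given task and accuracy, the least storage and the mildest gradient behavior that an invertible RNN can have on arbitrarily long sequences.* This article answers the question for two classes of stationary tasks.

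The answer rests on the fact that a model which keeps taking in information must keep disposing of it. An invertible model cannot erase. It can move old information to extra storage, or squeeze it into ever finer scales of the hidden state. Squeezing makes gradients vanish in some directions, and if volume is preserved it makes them explode in others. We prove that the optimal values of these three costs are all *equal* to one information-theoretic function of the task. We then evaluate this function in several cases.

## 2 The forgetting rate

All logarithms are natural, and $H$ and $I$ denote entropy and mutual information. The input is a stationary process $(U_n)_{n\in\mathbb Z}$, and $U_{i:j}=(U_i,\dots,U_j)$. An output $y\in\mathcal Y$ at time $n$ incurs a loss $\mathcal L(y;U_{\le n})$, where the function $\mathcal L$ does not depend on $n$. A *task* is always of one of the following two kinds.

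- **Token tasks.** The inputs lie in a finite alphabet $\mathcal A$, and $\mathcal I:=I(U_{\le0};U_{>0})<\infty$. The set $\mathcal Y$ is compact and convex in a Euclidean space. The loss is bounded, measurable and uniformly Lipschitz in $y$.
- **Filter tasks.** The inputs are independent standard Gaussians, so $\mathcal I=0$. Here $\mathcal Y=\mathbb R$ and $\mathcal L=(y-\sum_{j\ge0}g_jU_{n-j})^2$ for a real sequence $g\in\ell^2$.

The condition $\mathcal I<\infty$ holds for every finite-state hidden Markov source. The loss may depend on the whole past, with no assumption on the rate at which this dependence decays.

An *invertible RNN* is a recurrence
$$X_n=F_{U_n}(X_{n-1})\in\mathbb R^d,\qquad Y_n=r(X_n)\in\mathcal Y,\tag{1}$$
with a fixed initial state $X_0$ and a Lipschitz readout $r$, which satisfies the following conditions.

- **(H1)** Each $F_u$ is a $C^1$ diffeomorphism, measurable in $u$. Uniformly in $u$, the Jacobian $DF_u$ is bounded and uniformly continuous, and has a bounded inverse.
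- **(H2)** The states grow subexponentially: $\mathbb E\log(1+|X_n|)$ is finite and is $o(n)$.

The network is *volume-preserving* if $|\det DF_u|\equiv1$. It is *Hamiltonian with $m$ degrees of freedom* if $d=2m$ and every $F_u$ is symplectic. Its *risk* is $\limsup_N\frac1N\sum_{n=1}^N\mathbb E\,\mathcal L(Y_n;U_{\le n})$.

We compare these networks with abstract machines that need be neither smooth nor invertible. A *model* is a process $(Z_n)$ in a standard Borel space $\mathcal Z$, jointly stationary with $U$, together with a measurable readout $r$, such that:

- **(M1)** $Z_0$ and $U_{>0}$ are conditionally independent given $U_{\le0}$.
- **(M2)** Given $Z_{<n}$ and the entire input, $Z_n$ has law $K_{U_n}(Z_{n-1},\cdot)$, for fixed Markov kernels $K_u$.

The risk of a model is $\mathbb E\,\mathcal L(r(Z_0);U_{\le0})$, and its *forgetting* is
$$J=I(Z_0;U_0)-I(Z_0;U_1).\tag{2}$$
The **forgetting rate** of the task is the nonincreasing, right-continuous function
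$$R(D)=\lim_{\varepsilon\downarrow0}\ \inf\{J:\ \text{models with risk}\le D+\varepsilon\}.\tag{3}$$

### 2.1 Motivation and background

For a deterministic finite automaton, the chain rule gives $J=H(Z_{n-1}\mid Z_n,U_n)$. This is the information needed to undo one step, which is the erasure studied by Landauer (1961). Definition (3) minimizes it over all ways of solving the task, including randomized ones. It makes no reference to dimension, smoothness or gradients.

### 2.2 Comparison with related work

The closest work on RNNs is that of MacKay et al. (2018). They argued that an exactly reversible network which repeats its last token without error must retain its whole input. Following Maclaurin et al. (2015), they also showed how to store the bits discarded by a gate. This gives a lower bound for one task and an upper bound for one family of architectures. We find the optimum for each task and each accuracy. For gradients, Bengio et al. (1994) showed that latching in a hyperbolic attractor causes vanishing, and Mikhaeil et al. (2022) showed that chaotic dynamics cause explosion. Munigety (2026) studies how damping limits memory and stability in a family of oscillator networks. None of these results identifies an optimal rate for a task.

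The quantity (2) is not new. It is the *nonpredictive information* of Still et al. (2012), who relate it to the work dissipated by a given driven system. Wiesner et al. (2012) studied it for the minimal predictor of a process. For independent inputs it is the entropy of Furstenberg (1963), and its relations with Lyapunov exponents go back to Ledrappier (1984) and Baxendale (1989). Our counting lemma is the argument of Ruelle (1978), applied backward in time. Our coding argument combines the extension of Maharam (1964) with the Birkhoff–von Neumann theorem, and is related to bits-back coding (Townsend et al., 2019).

The contributions here are the exact equality of the three optimal costs with (3), for dependent inputs and at each fixed width, and the solution of (3) for all linear filters.

### 2.3 On the memory efficiency of invertible RNNs

Storage has to be counted in bits. A *reversible program* of horizon $N$ consists of finite sets of binary strings $\mathcal X_0=\{\emptyset\},\mathcal X_1,\dots,\mathcal X_N$, injections $\Phi_{n,u}:\mathcal X_{n-1}\to\mathcal X_n$ that are measurable in $u$, and readouts $r_n:\mathcal X_n\to\mathcal Y$. It computes $X_n=\Phi_{n,U_n}(X_{n-1})$.

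This definition covers every finite-precision RNN whose steps can be undone exactly from the stored inputs, with any side buffer counted as part of the state. The risk of the program is its mean loss over the $N$ steps. Its *storage rate* is $\frac{\log 2}{N}\,\mathbb E\max_n|X_n|$, where $|X_n|$ is the length of the string.

Call $(\rho,D)$ *achievable* if, for each $\varepsilon>0$, there are programs of arbitrarily long horizon with storage rate at most $\rho+\varepsilon$ and risk at most $D+\varepsilon$.

**Theorem 2.1.** *For every task, $(\rho,D)$ is achievable if and only if $\rho\ge R(D)$.*

Hence invertibility can reduce the storage to $o(N)$ bits precisely when $R(D)=0$.

## 3 Rigorous analysis of the gradients

**On the hidden state gradients.** The gradient of the loss is assembled from the Jacobians $\mathbf G_{n,k}=\partial X_{n+k}/\partial X_n$ along the trajectories of (1). Writing $s_i$ for singular values, we set
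$$\Lambda_k^\pm=\limsup_{N}\frac1N\sum_{n=0}^{N-1}\mathbb E\sum_{i=1}^d\log^+s_i(\mathbf G_{n,k}^{\pm1}),\qquad
\lambda_k^\pm=\limsup_{N}\frac1N\sum_{n=0}^{N-1}\mathbb E\log^+\|\mathbf G_{n,k}^{\pm1}\|.$$
Thus $\Lambda_k^+$ and $\Lambda_k^-$ measure the total explosion and the total vanishing over $k$ steps, while $\lambda_k^\pm$ measure the worst direction. These are averages of logarithms over the data distribution, so no adversarial input is involved.

**On the exploding gradient problem.** The optimal rate of explosion is the following.

**Theorem 3.1.** *Fix a task.*

*(i) Every volume-preserving RNN with risk at most $D$ satisfies $\Lambda_k^+\ge kR(D)$ for all $k\ge1$. If it is Hamiltonian with $m$ degrees of freedom, then*
$$\lambda_k^+\ge k\,R(D)/m\qquad\text{for all }k\ge1.$$

*(ii) Let $R(D)<\infty$. For every $m\ge1$ and $\varepsilon>0$, there is a smooth Hamiltonian RNN with $m$ degrees of freedom, bounded states and risk at most $D+\varepsilon$, such that*
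$$\Lambda_k^+=m\lambda_k^+\le k\,(R(D)+\varepsilon)\qquad\text{for all }k\ge1.$$

The lower bound contains no constant that depends on the network. By (ii), width dilutes the explosion by exactly the factor $m$.

The theorem applies to UnICORNN, whose layers $l=1,\dots,L$, with $m$ neurons each, are
$$z^l_n=z^l_{n-1}-h^l\odot\big[\tanh(w^l\odot y^l_{n-1}+V^ly^{l-1}_n+b^l)+\alpha y^l_{n-1}\big],\qquad y^l_n=y^l_{n-1}+h^l\odot z^l_n.$$
Here $y_n^0$ is the embedded input and the entries of $h^l$ lie in $(0,\Delta t)$.

**Corollary 3.2.** *Let $0\le\alpha\Delta t^2\le4$. For any weights, a UnICORNN with risk at most $D$ satisfies $\lambda^+_k\ge kR(D)/(2mL)$ for all $k$.*

This is consistent with the polynomial gradient bound of Rusch & Mishra (2021). Their proof uses $(1+\gamma\Delta t)^N\le1+2\gamma N\Delta t$, so the time step must shrink as the sequence grows. The corollary concerns one fixed network.

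**On the vanishing gradient problem.** Giving up volume preservation can remove the explosion. It does not reduce the vanishing.

**Theorem 3.3.** *Fix a task.*

*(i) Every invertible RNN on $\mathbb R^d$ with risk at most $D$ satisfies $d\lambda_k^-\ge\Lambda_k^-\ge kR(D)$ for all $k\ge1$.*

*(ii) Let $R(D)<\infty$. For every $d\ge2$ and $\varepsilon>0$, there is a smooth invertible RNN on $\mathbb R^d$ with bounded states and risk at most $D+\varepsilon$, such that $\Lambda_k^+=0$ and $\Lambda_k^-=d\lambda_k^-\le k(R(D)+\varepsilon)$ for all $k\ge1$.*

Invertibility is needed, since a non-injective map can merge two regions isometrically. So is (H2). The recurrence $x_n=2x_{n-1}+u_n$ with $x_0=0$ has no contraction, yet a periodic readout recovers its last binary input.

**On the proofs.** The three theorems follow from a cycle of constructions. An invertible RNN yields a model whose forgetting is at most its rate of vanishing (Appendix A). A model yields reversible programs whose storage rate is close to its forgetting (Appendix B). A program yields networks whose gradient rates are close to its storage rate (Appendix C). For filter tasks, the first two steps are replaced by Appendix D.

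## 4 Examples

**Linear filters.** Let $\mathcal B$ be the set of power series $b(z)=\sum_{j\ge0}b_jz^j$ with real coefficients, $b_0\ge0$ and $|b|\le1$ on the unit disc. Put
$$Q_g(b)=\sum_{i\ge0}\Big(\sum_{j\ge0}b_jg_{i+j}\Big)^2.$$

**Theorem 4.1.** *For every filter task and every $D\ge0$,*
$$R(D)=\min\{-\log b_0:\ b\in\mathcal B,\ Q_g(b)\le D\}.\tag{4}$$
*If $R(D)<\infty$ and $\varepsilon>0$, then some linear network $X_n=AX_{n-1}+\beta U_n$, with $\|A\|\le1$ and a linear readout, has risk at most $D+\varepsilon$ and $\Lambda^-_k=-k\log|\det A|\le k(R(D)+\varepsilon)$.*

This theorem, proved in Appendix D, reduces an optimization over all nonlinear networks to a convex problem. Table 1 lists explicit solutions. Its third row says that no invertible network, however wide or nonlinear, reproduces such a linear system with less total damping than the system itself has. The theorem also supports the use of learned damping in linear oscillator models (Boyer et al., 2025).

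*Table 1. Exact forgetting rates. In the first two rows, $0\le D\le1$.*

| Target | Forgetting rate |
|---|---|
| Delay $U_{n-j}$, for any $j\ge0$ | $R(D)=\frac12\log\frac1D$ |
| $g_j=\sqrt{1-a^2}\,a^j$, with $0<a<1$ | $R(D)=\log\frac{1+a\sqrt D}{a+\sqrt D}$ |
| Finite sum $g_j=\sum_ic_ia_i^j$, with $c_i\ne0$ and distinct $a_i$, $0<\lvert a_i\rvert<1$ | $R(0)=\sum_i\log\frac1{\lvert a_i\rvert}$ |

**Next-token prediction.** Suppose that $\mathbb P(U_1=u\mid U_{\le0})\ge\kappa>0$ for all $u$. Let $\mathcal Y$ consist of the probability vectors with entries at least $\kappa$, and let $\mathcal L(y;U_{\le0})=\mathbb E[-\log y_{U_1}\mid U_{\le0}]$. The least risk is the entropy rate $h$. Let $\Pi_0=\mathbb P(U_{>0}\in\cdot\mid U_{\le0})$ be the causal state of Crutchfield & Young (1989).

**Proposition 4.2.** *We have $R(h)=h-H(U_0\mid\Pi_0)$. If $U$ is a Markov chain, then for $D\ge h$,*
$$R(D)=\min\{I(Y;U_0\mid U_1):\ \mathbb E[-\log Y_{U_1}]\le D\},$$
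*where $Y\in\mathcal Y$ is generated from $U_0$ by an arbitrary channel.*

The second formula is a form of the information bottleneck (Tishby et al., 1999). If the causal state determines the last token, as for a Markov chain with distinct rows, then $R(h)=h$. The gradients of an optimal Hamiltonian predictor then grow, in geometric mean, at least like $(\text{perplexity})^{k/m}$, and the exponent is sharp as the risk approaches $h$.

**Independent tokens.** In the *latch* task, each token is independently blank with probability $1-p$ and a fair bit otherwise. The target is the most recent bit, $\mathcal Y=[0,1]$, and the loss is the absolute error. Let $h_2$ denote binary entropy.

**Proposition 4.3.** *For every task with independent inputs, $R(D)>0$ whenever $D$ is less than the risk of the best constant output. For the latch, $R(D)=p\,(\log2-h_2(D))$ for $0\le D\le\frac12$.*

Both propositions are proved in Appendix E. In these examples, long dependencies do not raise the cost. The rate of a delay is independent of its length, and the latch and the exponential filter become cheaper as their memory lengthens. What matters is how quickly stored information has to be replaced.

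## 5 Discussion

We asked what an invertible RNN must pay to solve a task on arbitrarily long sequences. The optimal storage, vanishing and explosion rates all equal $R(D)$. Hamiltonian structure therefore leaves the optimal vanishing rate unchanged and adds an equal rate of explosion. Width reduces the rate in each direction, so the number of steps over which gradients remain of moderate size is at best proportional to $m/R(D)$.

The results have definite limits. They are asymptotic and concern stationary tasks with a loss at every step. They do not cover the classification of sequences of fixed length, or targets such as running parity that depend on a starting time. Theorem 2.1 concerns step-by-step inversion, and does not restrict checkpointing, which saves memory by recomputation (Griewank, 1992). The networks in Theorems 3.1(ii) and 3.3(ii) are existence constructions, and the Hamiltonian ones rely on exact arithmetic. Only Theorem 4.1 attains the optimum within a standard architecture.

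Two questions seem natural. One is whether the equalities survive when $\mathcal I=\infty$. The other is how close trained networks come to $R(D)$.

---

# Supplementary Material

We use the inequalities of Pinsker and Fano, and three further standard facts (Polyanskiy & Wu, 2025):

- Mutual information is lower semicontinuous under weak convergence.
- (Donsker–Varadhan) $\mathbb E_P\log\phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}\phi$ for $\phi\ge1$.
- If a standard Gaussian $U$ can be estimated from $Z$ with mean square error $e$, then $I(Z;U)\ge-\frac12\log e$.

For a token task, put $\mathcal L_M(y;\cdot)=\mathbb E[\mathcal L(y;U_{\le0})\mid U_{-M+1:0}]$. Martingale convergence on finite nets of $\mathcal Y$ gives
$$\epsilon_M:=\mathbb E\sup_y|\mathcal L-\mathcal L_M|\to0.\tag{5}$$

## A From networks to models

The product $\prod_i\max(1,s_i(\mathbf G))=\max_{0\le j\le d}\|\wedge^j\mathbf G\|$ is submultiplicative. So $\Lambda_k^-$ is subadditive in $k$, and
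$$\Lambda^-:=\lim_k\Lambda_k^-/k=\inf_k\Lambda^-_k/k.\tag{6}$$

### A.1 A counting lemma

Let $[x]_\delta$ be the center of the cube containing $x$ in a grid of mesh $\delta$. The following holds for both kinds of task.

**Lemma A.1.** *There is a constant $c_d$ such that, for every invertible RNN on $\mathbb R^d$, every $k$ and all sufficiently small $\delta$,*
$$\limsup_N\frac1N\sum_{n=0}^{N-1}I\big([X_{n+k}]_\delta;U_{n+1:n+k}\big)\le\Lambda^-_k+c_d+\mathcal I.$$

*Proof.* Write $W=U_{n+1:n+k}$ and $X_n=\Psi_W(X_{n+k})$. By (H1), $D\Psi_w$ is uniformly continuous, uniformly in $w$. So for small $\delta$, on any grid cube $C$, the map $\Psi_w$ is within $\delta$ of its linearization at any point $x\in C$.

Hence $\Psi_w(C)$ lies in a box with sides $2\delta(1+\sqrt d\,s_i(D\Psi_w(x)))$. Such a box meets at most $e^{c_d}\prod_i\max(1,s_i(D\Psi_w(x)))$ grid cubes. Taking $x=X_{n+k}$ gives
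$$H\big([X_n]_\delta\mid[X_{n+k}]_\delta,W\big)\le\kappa_n:=c_d+\mathbb E\sum_i\log^+s_i(\mathbf G_{n,k}^{-1}).$$

Let $H_n=H([X_n]_\delta)$. Since $X_n$ is a function of $U_{\le n}$, we have $H([X_n]_\delta\mid W)\ge H_n-\mathcal I$. Thus $H([X_{n+k}]_\delta\mid W)\ge H_n-\mathcal I-\kappa_n$, that is,
$$I([X_{n+k}]_\delta;W)\le H_{n+k}-H_n+\mathcal I+\kappa_n.$$
Comparison with the law on the grid proportional to $(1+|x|)^{-d-1}$ gives $H_n\le C_\delta+(d+1)\mathbb E\log(1+|X_n|)=o(n)$. So the differences $H_{n+k}-H_n$ sum to $o(N)$. ∎

### A.2 The limiting model

**Proposition A.2.** *For a token task, every invertible RNN with risk at most $D$ has $\Lambda^-\ge R(D)$.*

*Proof.* The free group $\mathbb F$ on $\mathcal A$ acts on $\mathbb R^d$ through the maps $F_u$. Let $\mathcal Z=\mathcal Y^{\mathbb F}$, a compact metrizable space, and put $\pi(x)=(r(F_\gamma x))_{\gamma\in\mathbb F}$. The map $\pi$ is uniformly continuous. It satisfies $\pi\circ F_u=\Sigma_u\circ\pi$, where $\Sigma_u$ is the homeomorphism $(\Sigma_uz)_\gamma=z_{\gamma u}$.

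Let $\tau$ be uniform on $\{0,\dots,N-1\}$ and independent of $U$, and set $X_i=X_0$ for $i<0$. Take a subsequential weak limit of the laws of $(\pi(X_{\tau+i}),U_{\tau+i})_{i\in\mathbb Z}$. The limit $(Z_i,U_i)$ is stationary and satisfies $Z_i=\Sigma_{U_i}Z_{i-1}$, which gives (M2).

The law of $U$ is the same for every $N$. By approximation in $L^1$, expectations of $\phi(Z_0)\psi(U)$ therefore converge for continuous $\phi$ and bounded measurable $\psi$. In particular, the identities
$$\mathbb E\Big[\phi(Z_0)\,\chi(U_{\le0})\,\big(\psi(U_{>0})-\mathbb E[\psi(U_{>0})\mid U_{\le0}]\big)\Big]=0$$
pass to the limit. This gives (M1). Use the coordinate at the identity of $\mathbb F$ as readout. By (5), the risk of the model is at most $D$.

The window $U_{\tau+1:\tau+k}$ is independent of $\tau$. Its mutual information with $\pi([X_{\tau+k}]_\delta)$ is therefore at most the average in Lemma A.1. Let $N\to\infty$ along a further subsequence, and then let $\delta\to0$. Uniform continuity of $\pi$ and lower semicontinuity give
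$$I(Z_k;W)\le\Lambda_k^-+c_d+\mathcal I,\qquad W=U_{1:k}.$$

Since $\Sigma_u$ is invertible, $(Z_{i-1},U_i)$ and $(Z_i,U_i)$ determine each other. For $1\le i\le k$, the chain rule then yields
$$H(W\mid Z_{i-1})-H(W\mid Z_i)=H(U_i\mid Z_{i-1})-H(U_i\mid Z_i)=J.$$
Summing gives $kJ=H(W\mid Z_0)-H(W\mid Z_k)\le I(Z_k;W)$. Dividing by $k$ and letting $k\to\infty$, we obtain $R(D)\le J\le\Lambda^-$. ∎

## B From models to reversible programs

**Proposition B.1.** *For a token task, if a model has risk $D$ and forgetting $J$, then $(J,D)$ is achievable. Hence $(R(D),D)$ is achievable whenever $R(D)<\infty$.*

*Proof.* **Step 1: a lift that does not concentrate measure.** Let $\mu$ be the law of $Z_0$. Put $f(u|z)=\mathbb P(U_1=u\mid Z_0=z)$ and $\bar f(u|z)=\mathbb P(U_0=u\mid Z_0=z)$. Computing the law of $(Z_1,U_1)$ in two ways gives
$$\int\mu(dz)\,f(u|z)\,K_u(z,dz')=\bar f(u|z')\,\mu(dz').\tag{7}$$

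Equip $\Omega=\mathcal Z\times(0,\infty)$ with $\nu=\mu\otimes\mathrm{Leb}$. Define a sub-Markov kernel $T_u$ on $\Omega$ as follows. From $(z,s)$, draw $z'\sim K_u(z,\cdot)$ and move to $(z',\,s\bar f(u|z')/f(u|z))$. The chain is killed if $f$ or $\bar f$ vanishes. Changing variables in $s$ produces the factor $f/\bar f$, so (7) gives
$$\nu T_u\le\nu.\tag{8}$$

**Step 2: an ideal trajectory.** Fix $M$ and let $V=U_{-M+1:0}$. Let $a$ be the maximum of $-\log\mathbb P(V=v)$ over words of positive probability. The law of $Z_0$ given $V=v$ has a density $p_v\le e^a$ with respect to $\mu$. The set $\Omega_v=\{(z,s):s\le p_v(z)\}$ has $\nu$-measure one.

With $\zeta$ independent and uniform on $(0,1]$, put
$$\omega_n=(Z_n,s_n),\qquad s_n=\zeta\,p_V(Z_0)\,\Gamma_n,\qquad\Gamma_n=\prod_{i=1}^n\frac{\bar f(U_i|Z_i)}{f(U_i|Z_{i-1})}.$$
Given $V=v$, the point $\omega_0$ is uniform on $\Omega_v$. Given $\omega_0$ and $U$, the sequence $(\omega_n)$ is a chain with kernels $T_{U_n}$, and almost surely it is never killed. We need three estimates.

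*(a) Near independence.* By (M1),
$$I(\omega_0;U_{>0}\mid V)\le I(U_{\le0};U_{>0}\mid V)=\mathcal I-I(V;U_{>0}),$$
which tends to zero as $M\to\infty$. Suppose that $\omega_0$ is drawn uniformly on $\Omega_V$, independently of $U_{>0}$ given $V$. By Pinsker's inequality, this changes the law of $(V,U_{>0},\omega_0)$ by at most $\eta_M$ in total variation, where $\eta_M\to0$.

*(b) Mean height.* We have $\mathbb E\log\Gamma_k=kJ$. Let $P$ be the law of $(Z_{0:k},U_{1:k})$. Let $P'$ be the law with the same kernels and with $Z_0$ independent of $U_{1:k}$. Then $\mathrm{KL}(P\|P')=I(Z_0;U_{1:k})\le\mathcal I$.

Set $1/\Gamma_k=0$ on killed paths. Iterating (7) gives $\mathbb E_{P'}[1/\Gamma_k]\le1$. By the Donsker–Varadhan inequality, $\mathbb E\log(1+1/\Gamma_k)\le\mathcal I+\log2$. Hence
$$\mathbb E\log(1+s_k)\le kJ+a+\mathcal I+\log2.\tag{9}$$

*(c) Maximal height.* For $n\le k$ we have $\log s_n\le a-\sum_{i=1}^k\log f(U_i|Z_{i-1})$. Each summand has second moment at most $|\mathcal A|$, since $t\log^2t\le1$ on $[0,1]$. If $Ck\ge2a$, Chebyshev's inequality gives
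$$\mathbb P\big(\max_{n\le k}s_n>e^{Ck}\big)\le4|\mathcal A|/C^2.\tag{10}$$

**Step 3: random permutations.** Let $B=\lceil e^{Ck}\rceil$, and from now on kill $T_u$ also when $s>B$. Each $\mathcal Z\times(i-1,i]$ is a nonatomic standard probability space. We identify it with $(i-1,i]$ by a measure isomorphism. This identifies $\mathcal Z\times(0,B]$ with $(0,B]$ and preserves $\lceil s\rceil$.

Divide $(0,B]$ into cells of length $2^{-j}$, and let $E_j$ denote averaging over cells. Consider two kinds of square matrices indexed by the cells.

- For each $u$, take the transition probabilities of $T_u$ from a uniform point of one cell to another cell.
- For each $v$ of positive probability, take the matrix that sends each cell of $(0,1]$ to the cell $c$ with probability $\nu(c\cap\Omega_v)$, and whose other rows vanish.

All row sums are at most one. So are the column sums, by (8) in the first case and by $\nu(c)=2^{-j}$ in the second. Every such matrix is dominated entrywise by a doubly stochastic matrix, and every doubly stochastic matrix is a mixture of permutation matrices (Marshall et al., 2011, Chapter 2). Draw independent permutations from these mixtures, one for each $v$ and one for each pair $(n,u)$ with $1\le n\le k$. Use the identity for words $v$ of probability zero.

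Start from an independent uniform cell of $(0,1]$. Apply the permutation for $V$, and then those for $(1,U_1),\dots,(n,U_n)$. Let $\hat\omega_n$ be a uniform point of the resulting cell. Given the inputs, its density is at least
$$E_jT_{U_n}E_j\cdots T_{U_1}E_j\mathbf 1_{\Omega_V},$$
where $T_u$ now acts on densities, as (8) permits.

All these operators are contractions of $L^1$, and $E_j\to\mathrm{Id}$ strongly. So this expression converges in $L^1$ to $T_{U_n}\cdots T_{U_1}\mathbf 1_{\Omega_V}$ as $j\to\infty$. Together with (a) and (10), this shows that for each $n\le k$ the laws of $(V,U_{1:k},\hat\omega_n)$ and $(V,U_{1:k},\omega_n)$ differ in total variation by at most
$$\eta=\eta_M+4|\mathcal A|/C^2+o_{j\to\infty}(1).$$

**Step 4: the program.** The state consists of a register, which holds a cell, and a stack. Time is divided into epochs of length $M+k$. Each epoch starts with the register in $(0,1]$ and proceeds as follows.

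1. Push the first $M$ tokens, which form $V$, onto the stack. The outputs during these steps are arbitrary.
2. Apply a fresh uniform cyclic shift to the cells of $(0,1]$. The register is now uniform and independent of the input. Apply the permutation for $V$.
3. For each of the next $k$ tokens, apply the corresponding permutation. Output the value of $E_jr$ on the current cell, which lies in $\mathcal Y$ by convexity.
4. If the register ends in $(i-1,i]$, push a prefix code of $i$ and translate the register back to $(0,1]$.

The permutations are drawn afresh in each epoch. For fixed random choices and a fixed current token, every operation is injective.

The code of $i$ needs $\log_2i+O(\log k)$ bits, where constants may depend on $C$ and $M$. By (9), the expected growth of the stack in one epoch is at most $kJ+\eta\log B+O(\log k)$ nats. The size of the register does not depend on the number of epochs. With sufficiently many epochs, the storage rate is therefore at most
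$$J+C\eta+O(k^{-1}\log k).$$

For the risk, replace $\mathcal L$ by $\mathcal L_M$, which at step $n$ involves only $V$ and $U_{1:n}$. Then replace $\hat\omega_n$ by $\omega_n$. The law of $\omega_n$ is absolutely continuous with respect to $\nu$, because there are finitely many input words and (8) holds. Also $E_jr\to r$ almost everywhere. So the risk is at most
$$D+2\epsilon_M+O\big((\eta+M/k)\sup|\mathcal L|\big)+o_{j\to\infty}(1).$$
Choose $C$ large, then $M$ so that $C\eta_M$ and $\epsilon_M$ are small, then $k$, and then $j$. Both excess terms become arbitrarily small.

**Step 5: removing the randomness.** We have obtained a finite mixture of deterministic programs of a large horizon $N$, whose strings have length $O(N)$. Run many of these programs one after another, with frequencies close to the weights of the mixture. Keep each final string, with a header of $O(\log N)$ bits. By stationarity, the risk and the storage rate of this deterministic program exceed those of the mixture by arbitrarily little. ∎

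## C From programs to networks

### C.1 The construction

**Proposition C.1.** *Let a program have horizon $N$, storage rate $\rho$ and risk $D$. Put*
$$\rho'=\frac{\rho N+2\log(2\rho N+2)+m\log4}{N+1}.$$
*There are smooth RNNs with bounded states and risk $(ND+O(1))/(N+1)$ of the following two types:*

*(a) for $m\ge2$, an invertible RNN on $\mathbb R^m$ with $\Lambda_k^+=0$ and $\Lambda_k^-=m\lambda_k^-\le k\rho'$;*

*(b) for $m\ge1$, a Hamiltonian RNN on $\mathbb R^{2m}$ with $\Lambda_k^+=m\lambda_k^+\le k\rho'$.*

*Proof.* The weights $p(x)=2^{-|x|}/((|x|+1)(|x|+2))$ sum to one over all binary strings. By Jensen's inequality, the final state of the program satisfies
$$\mathbb E\log(1/p(X_N))\le\rho N+2\log(2\rho N+2).$$

Choose disjoint, closed, axis-parallel unit cubes $C_{n,x}\subset\mathbb R^m$ for $0\le n\le N$ and $x\in\mathcal X_n$. Write $C_0$ for the cube with $n=0$. Dyadic cubes of total volume at most one can be packed in $C_0$, by placing them in order of decreasing size. Round each $p(x)^{1/m}$ down to a power of two, pack cubes with these sides, and halve each cube about its center. This gives disjoint closed cubes $C'_x\subset C_0$, for $x\in\mathcal X_N$, with sides $t_x\in[p(x)^{1/m}/4,\,1/2]$.

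We prescribe $F_u$ on the cubes. For $n<N$, it translates $C_{n,x}$ onto $C_{n+1,\Phi_{n+1,u}(x)}$. It maps $C_{N,x}$ onto $C_x'$ by a homothety. The source cubes are pairwise disjoint. So are the target cubes, because the maps $\Phi_{n,u}$ are injective.

In dimension at least two, the centers can be moved to their targets along smooth paths on which they remain distinct at each time. Shrink the source cubes about their centers until they can follow these paths without meeting, move them, and expand them to their target sizes. Each cube moves under a time-dependent affine vector field. Multiply these fields by cutoffs which equal one near the moving cubes and have disjoint compact supports. The time-one map of their sum is a compactly supported diffeomorphism $F_u$, equal to the prescribed affine map near each cube.

For (b), regard the cubes as subsets of $\mathbb R^m\times\{0\}\subset\mathbb R^{2m}$, and choose the paths in $\mathbb R^{2m}$. Replace each homothety by the symplectic map $(y,z)\mapsto(c+t(y-c),z/t)$. These maps and the translations are generated by quadratic and linear Hamiltonians. Cut off the Hamiltonians instead of the vector fields.

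In both cases only finitely many distinct maps $F_u$ are needed, so (H1) holds. Start in $C_0$. Choose a smooth Lipschitz readout with values in $\mathcal Y$ which equals $r_n(x)$ on $C_{n,x}$ for $n\ge1$ and a fixed value on $C_0$. The network then runs the program repeatedly, with one idle step between runs. This gives the stated risk.

Along trajectories, the one-step Jacobian is the identity except at idle steps. There it is $t_xI$ in case (a) and $\mathrm{diag}(t_xI,t_x^{-1}I)$ in case (b), where $x$ is the final state of the run. Hence the relevant total over $k$ steps is $km\,\mathbb E\log(1/t_{X_N})/(N+1)\le k\rho'$. ∎

### C.2 Proof of Theorems 2.1, 3.1 and 3.3

We use two facts, proved for token tasks in Propositions A.2 and B.1 and for filter tasks in Appendix D:

- **(I)** Every invertible RNN with risk at most $D$ has $\Lambda^-\ge R(D)$.
- **(II)** If $R(D)<\infty$, then $(R(D),D)$ is achievable.

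By (I) and (6), $\Lambda_k^-\ge kR(D)$ for all $k$. Since $\Lambda_k^\pm\le d\lambda_k^\pm$, this proves Theorem 3.3(i). Volume preservation gives $\Lambda_k^+=\Lambda_k^-$. The singular values of a symplectic matrix come in reciprocal pairs, so $\Lambda^+_k\le m\lambda_k^+$ in the Hamiltonian case. This proves Theorem 3.1(i).

Parts (ii) of both theorems follow from (II) and Proposition C.1, with $N$ large.

The "if" part of Theorem 2.1 is (II). Conversely, let $(\rho,D)$ be achievable. Proposition C.1 and (I) give $R(D+\varepsilon)\le\rho+\varepsilon$ for every $\varepsilon>0$. Right-continuity gives $R(D)\le\rho$. ∎

### C.3 Proof of Corollary 3.2

A step of UnICORNN is a composition of shears whose first and second derivatives are bounded, uniformly in the input. So it preserves volume and satisfies (H1). A neuron with effective time step $h$ obeys a linear recurrence with bounded forcing and matrix
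$$\begin{pmatrix}1-\alpha h^2&h\\-\alpha h&1\end{pmatrix}.$$
This matrix has determinant one and trace in $[-2,2]$, so its powers are $O(n)$. Thus $|X_n|=O(n^2)$, which gives (H2). Apply Theorem 3.1(i) and $\Lambda_k^+\le2mL\,\lambda_k^+$. ∎

## D On filter tasks and proof of Theorem 4.1

We identify $\ell^2$ with the real Hardy space $H^2$. Let $\mathsf S$ be the backward shift, $(\mathsf Sc)_j=c_{j+1}$, and let $e_0=(1,0,\dots)$. Write $c[U]_n=\sum_jc_jU_{n-j}$, so that
$$c[U]_n=c_0U_n+(\mathsf Sc)[U]_{n-1}.\tag{11}$$

If $\mathsf M_b$ denotes multiplication by $b$, then $Q_g(b)=\|\mathsf M_b^*g\|^2$ and $\|\mathsf M_b\|=\sup|b|$. The set $\mathcal B$ is compact under coefficientwise convergence. Approximating $g$ by finite sequences shows that $Q_g$ is continuous on $\mathcal B$. So the minimum in (4), which we call $R_g(D)$, is attained and is right-continuous in $D$.

### D.1 The lower bound

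**Lemma D.1.** *Let $q$ be a quadratic form on $\ell^2$ with $0\le q(\mathsf Sc)\le q(c)\le\|c\|^2$ for all $c$. Then there is $b\in\mathcal B$ with $b_0^2=q(e_0)$ and $Q_c(b)\le q(c)$ for all $c$.*

*Proof.* If $q(e_0)=0$, take $b=0$. Otherwise consider the bounded nonnegative form $\Delta(c)=q(c)-q(\mathsf Sc)$, which satisfies $\Delta(e_0)=q(e_0)$. Using the associated bilinear form, define $b\in\ell^2$ by
$$\langle b,c\rangle=\Delta(e_0,c)/\sqrt{q(e_0)}.$$
Then $b_0=\sqrt{q(e_0)}$, and $\langle b,c\rangle^2\le\Delta(c)$ by Cauchy–Schwarz. Telescoping gives
$$Q_c(b)=\sum_{i\ge0}\langle b,\mathsf S^ic\rangle^2\le q(c)\le\|c\|^2.$$
So $\mathsf M_b$ is a contraction, and $b\in\mathcal B$. ∎

**Models.** Given a model with risk at most $D$, put
$$q(c)=\inf_\phi\mathbb E\big(c[U]_0-\phi(Z_0)\big)^2.$$
This is the squared distance to a subspace, so it is a quadratic form with $q(c)\le\|c\|^2$. Also $q(g)\le D$.

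By (M1), $U_0$ is independent of $(Z_{-1},U_{<0})$. By (11) and (M2), the conditional expectation of $c[U]_0-\phi(Z_0)$ given $(Z_{-1},U_{<0})$ has the form $(\mathsf Sc)[U]_{-1}-\psi(Z_{-1})$. Jensen's inequality gives $q(\mathsf Sc)\le q(c)$. Lemma D.1 now yields
$$J=I(Z_0;U_0)\ge-\tfrac12\log q(e_0)=-\log b_0\ge R_g(D).$$
By right-continuity, $R\ge R_g$.

**Networks.** Consider an invertible RNN with risk at most $D$. On sequences $\xi=(\xi_n)$ of random variables bounded in $L^2$, use the Hilbert seminorm
$$\|\xi\|_*^2=\lim_N\frac1N\sum_{n=1}^N\mathbb E\xi_n^2,$$
where the limit is along a fixed free ultrafilter. Let $q(c)=\inf_\phi\|c[U]-\phi(X)\|_*^2$, over bounded Lipschitz functions $\phi$.

Truncating the readout shows that $q(g)\le D$. The conditional expectation of $\phi(X_n)$ given $U_{<n}$ is $\psi(X_{n-1})$, where $\psi(x)=\mathbb E\phi(F_{U_0}x)$ is again bounded and Lipschitz. So $q(\mathsf Sc)\le q(c)$ as before, and Lemma D.1 gives $R_g(D)\le-\frac12\log q(e_0)$.

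It remains to bound $q(e_0)$ from below. Fix $\phi$ and $k$. Put $v_n=\mathbb E(U_n-\phi(X_n))^2$ and $v=\|e_0[U]-\phi(X)\|_*^2$. Running the network backward from $[X_{n+k}]_\delta$ with the inputs $U_{n+i+1:n+k}$ recovers $X_{n+i}$ up to $O(\delta)$. This gives an estimate of $U_{n+i}$ with mean square error at most $v_{n+i}+C\delta$, where $C$ does not depend on $n$ or $\delta$. By the chain rule and the independence of the inputs,
$$I([X_{n+k}]_\delta;U_{n+1:n+k})=\sum_{i=1}^kI\big([X_{n+k}]_\delta,U_{n+i+1:n+k};\,U_{n+i}\big)\ge-\frac12\sum_{i=1}^k\log(v_{n+i}+C\delta).$$
Average over $n$. Convexity of $-\log$ and Lemma A.1 give $-\frac k2\log(v+C\delta)\le\Lambda_k^-+c_d$. Let $\delta\to0$, then $k\to\infty$, and optimize over $\phi$. We conclude that
$$R_g(D)\le-\tfrac12\log q(e_0)\le\Lambda^-.\tag{12}$$

### D.2 Optimal linear networks

Let $b$ attain $R_g(D)<\infty$. We approximate $b$ by a finite Blaschke product, as in Carathéodory's classical theorem. Multiplying a Fejér mean of $b$ by a number slightly below one gives a real polynomial $p$, with $|p|<1$ on the closed disc, that is as close to $b$ coefficientwise as we wish. For $d>\deg p$, put
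$$\Theta(z)=\frac{p(z)+z^d}{1+z^dp(1/z)}.$$
The denominator has no zeros in the closed disc, $|\Theta|=1$ on the circle, and the numerator has $d$ zeros in the disc by Rouché's theorem. So $\Theta$ is a Blaschke product of degree $d$. Moreover $\Theta(0)=p(0)$, and $\Theta\to p$ coefficientwise as $d\to\infty$. We may thus arrange that
$$Q_g(\Theta)\le D+\varepsilon,\qquad-\log\Theta(0)\le R_g(D)+\varepsilon.$$

The space $\mathcal K=H^2\ominus\Theta H^2$ has dimension $d$ and is invariant under $\mathsf S$. The eigenvalues of $\mathsf S|_{\mathcal K}$ are the conjugates of the zeros of $\Theta$, with multiplicity (Garcia et al., 2016). Take an orthonormal basis $c^1,\dots,c^d$ of $\mathcal K$, and set $Z_n=(c^i[U]_n)_{i\le d}$. By (11),
$$Z_n=AZ_{n-1}+\beta U_n,$$
where $A^\top$ represents $\mathsf S|_{\mathcal K}$. Thus $\|A\|\le1$, the spectral radius of $A$ is less than one, and $|\det A|=\Theta(0)>0$.

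Since $\mathsf M_\Theta$ is an isometry, the squared distance from any $c$ to $\mathcal K$ is $Q_c(\Theta)$. Taking $c=g$ gives a linear readout with risk $Q_g(\Theta)$. Taking $c=e_0$ shows that the conditional variance of $U_0$ given $Z_0$ is $\Theta(0)^2$. As the variables are jointly Gaussian, $J=-\log\Theta(0)$.

Hence $R\le R_g$. This proves (4), and with (12) it proves (I). Starting the same recurrence at $X_0=0$ adds a transient that decays exponentially and does not affect the risk. All singular values of $A^k$ are at most one, so $\Lambda^-_k=-k\log|\det A|$. This proves Theorem 4.1. ∎

### D.3 An exactly reversible implementation

We prove (II) for the network just constructed. Clip the inputs at a high level, and call the result $\tilde U_n$. Since $\sum_i\|A^i\|<\infty$, the states become bounded and the risk changes by arbitrarily little.

Write $A=\sigma A_1$ with $\sigma=|\det A|^{1/d}<1$. The matrix $A_1$ is a product of elementary shears and at most one sign change. Rounding the increment in each shear gives a bijection $\Phi$ of $\mathbb Z^d$ with $\sup_\xi|\Phi(\xi)-A_1\xi|<\infty$.

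Represent the state as $\delta_n\xi_n$ with $\xi_n\in\mathbb Z^d$. Start from $\xi_0=0$ and $\delta_0=\delta$, and update by
$$\delta_n=\sigma\delta_{n-1},\qquad\xi_n=\Phi(\xi_{n-1})+\lfloor\beta\tilde U_n/\delta_n\rfloor.$$
While $\delta_n<\delta/2$, push the $d$ bits of $\xi_n\bmod2$ onto a stack, replace $\xi_n$ by $\lfloor\xi_n/2\rfloor$, and double $\delta_n$. This schedule does not depend on the input, and every step is injective.

The represented state obeys the linear recurrence with an error $O(\delta)$ in each step. Its accumulated error is therefore $O(\delta)$, uniformly in time, and $\xi_n$ ranges over a fixed finite set. By time $N$ there have been at most $N\log_2(1/\sigma)$ doublings. So the storage rate is at most $-\log|\det A|+O(1/N)$. Taking $\varepsilon$ and $\delta$ small proves (II). ∎

## E Proofs for the examples

**Table 1.** For a delay by $j$ steps, $Q_g(b)=b_0^2+\dots+b_j^2$, so the constant $b=\sqrt D$ is optimal.

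For the exponential filter, $Q_g(b)=b(a)^2$. The Schwarz–Pick lemma gives $b_0\le t:=(a+\sqrt D)/(1+a\sqrt D)$. Equality holds for $b(z)=(t-z)/(1-tz)$.

For a sum of exponentials, $Q_g(b)=0$ holds exactly when $b(a_i)=0$ for all $i$. Jensen's formula then gives $b_0\le\prod_i|a_i|$. Equality holds for the Blaschke product with these zeros, which is real because $g$ is real. ∎

**Proof of Proposition 4.2.** The causal state is updated by Bayes' rule, so it is a model. Its risk is $h$ and its forgetting is $h-H(U_0\mid\Pi_0)$.

Conversely, let a model have risk at most $h+\varepsilon$. By (M1), $h\le H(U_1\mid Z_0)\le h+\varepsilon$. By (M2),
$$H(U_i\mid Z_0,U_{1:i-1})\le H(U_i\mid Z_{i-1})\le h+\varepsilon.$$
Hence $I(U_{\le0};U_{1:k}\mid Z_0)=H(U_{1:k}\mid Z_0)-kh\le k\varepsilon$.

Let $\Pi_0^{(k)}$ be the marginal of $\Pi_0$ on the first $k$ tokens. By (M1) and Pinsker's inequality, its mean total variation distance from $\mathbb P(U_{1:k}\in\cdot\mid Z_0)$ is at most $\sqrt{k\varepsilon/2}$. The latter is a function of $Z_0$. Along any sequence of models with $\varepsilon\to0$, lower semicontinuity gives $\liminf I(Z_0;U_0)\ge I(\Pi_0^{(k)};U_0)$. Letting $k\to\infty$ and using $J\ge h-H(U_0\mid Z_0)$, we obtain $R(h)\ge h-H(U_0\mid\Pi_0)$.

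If $U$ is Markov, (M1) makes $Z_0$ and $U_1$ conditionally independent given $U_0$. So
$$J=I(Z_0;U_0\mid U_1)\ge I(r(Z_0);U_0\mid U_1).$$
For any channel, equality is attained by the model that draws $Z_n=Y_n$ afresh from $U_n$. Compactness of $\mathcal Y$ and lower semicontinuity show that the minimum is attained and is right-continuous in $D$. ∎

**Proof of Proposition 4.3.** For a filter task, $b_0=1$ forces $b\equiv1$ and $Q_g(b)=\|g\|^2$. So the first claim follows from (4).

For independent tokens, (M1) and (M2) give
$$I(Z_0;U_{-M+1:0})=\sum_{i=0}^{M-1}I(Z_0;U_{-i}\mid U_{-i+1:0})\le\sum_{i=0}^{M-1}I(Z_{-i};U_{-i})=MJ.$$
Let $D_0$ be the risk of the best constant output. By (5) and Pinsker's inequality, the risk of the model is at least $D_0-2\epsilon_M-\sqrt{2MJ}\sup|\mathcal L|$. For $D<D_0$, a large $M$ therefore bounds $J$ away from zero.

For the latch, let $e$ be the least probability of error in guessing $U_0$ from $Z_0$, given that $U_0$ is not blank. If the last bit arrived at time $-i$, then $Z_0$ arises from $Z_{-i}$ by $i$ applications of the kernel of the blank token. So the risk is at least $e$. By Fano's inequality,
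$$J=I(Z_0;U_0)\ge p\,I(Z_0;U_0\mid U_0\text{ not blank})\ge p\,(\log2-h_2(e)).$$
This gives the lower bound. It is attained by the model that stores each arriving bit after flipping it with probability $D$, and ignores blanks. ∎
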